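# Exact Tests of Layer Equality in Sparse Multilayer Latent Space Models: The Parametric Rate at Bounded Degree and a Percolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Do two layers of a network have the same interaction structure once differences in node activity are set aside? For latent space models with nonlinear links, existing tests debias an estimator and are justified only for dense layers. We study a conditional test for directed logistic and Poisson models on $n$ nodes. It needs no bias correction and keeps its level in finite samples for all parameter values. Our results concern its power. They assume bounded, nondegenerate latent parameters of fixed dimension, and degree effects that are unstructured but keep all edge means of a common order $\rho$.

First, the test detects differences of the minimax order $(n^2\rho)^{-1/2}$ between two connection matrices, in polynomial time, once the average degree $n\rho$ exceeds a constant. The positions are unknown and two layers suffice. Second, given sufficiently accurate independent estimates of the positions, this rate holds whenever the spectral radius of $\mathbb EY_1(\mathbb EY_2)^\top$ exceeds one by a fixed margin. If it is below one by a fixed margin, no conditional test, and hence no unbiased test, is consistent. Third, if $n\rho\to\infty$ at any speed, a Wald version has noncentral chi-squared local power. When the two layers have equal degree effects, this is the power available to an oracle who knows the positions.

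## 1 Introduction

A multilayer network records several relations, or one relation at several times, among a fixed set of nodes. Two layers can differ because some nodes became more active, or because the pattern of who connects with whom has changed. Applications to trade and to brain connectivity need to tell these explanations apart.

Latent space models (Hoff et al., 2002) make the distinction precise. In their multilayer versions, nodes have positions shared by all layers, while degree effects and connection matrices may vary (Zhang et al., 2020; He et al., 2025). Equality of structure then means equality of two connection matrices. For linear models there are tests of equal connection matrices (Arroyo et al., 2021), equal positions up to scaling (Tang et al., 2017), equal mean matrices (Jin et al., 2025) and equal subspaces (Brahma et al., 2026).

Our starting point is the test of Liu, Xu and Zhang (2026) for nonlinear links. They show that their fused estimator of a connection matrix has a second-order bias as large as its standard error, and they remove it. Their theory requires dense layers, degree effects of fixed rank and a diverging number $T$ of layers. Xie and Huang (2026) give a debiased test with unstructured degree effects, for dense layers and at most slowly growing $T$. Both papers leave sparsity open, and the second also asks for simultaneous inference over many layers. Related sparse results concern other targets: node parameters of one layer at degree $n^\epsilon$ (Li et al., 2023), and clustering at logarithmic degree (Agterberg et al., 2025).

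A rough calculation shows the difficulty. With two layers of average degree $d$, each node parameter has squared error of order $1/d$, and a plug-in estimator typically inherits a bias of that order. Its standard error is $(nd)^{-1/2}$. The two are comparable when $d\asymp n$. When $d$ is bounded, the bias does not even vanish.

We avoid the bias by conditioning on the sum of the two layers and on their degrees. This device is classical. It underlies exact tests of no three-way interaction and of the Rasch model (Zelen, 1971; Besag and Clifford, 1989; Diaconis and Sturmfels, 1998). Graham (2017) and Pelican and Graham (2020) use conditioning to remove degree effects from a single network. We claim no novelty for its validity. The question is whether any power remains. In a sparse network we condition on the location of every edge and on about $2n$ further counts, which is comparable to the number of edges.

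We show that a constant fraction of the information survives as soon as paths that alternate between the two layers percolate (Theorem 3). Under the boundedness and nondegeneracy assumptions of Section 3, this gives the minimax separation rate at all degrees above a constant, for every $T\ge2$ (Theorem 1). It also locates the threshold for conditional tests exactly, when accurate positions are available (Theorem 2). When the degree diverges, we obtain the limiting local power (Theorem 4).

The main step compares the data with a conditional resample and averages over exchanges of node labels. The number of networks compatible with the conditioning is intractable, but it does not depend on the labels and so cancels. Other ingredients are adapted from earlier work. These are the phase transition of random digraphs (Karp, 1990; Bloznelis et al., 2012), depth-first search for long paths (Ajtai et al., 1981; Krivelevich and Sudakov, 2013), and sums over long self-avoiding walks (Hopkins and Steurer, 2017).

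Section 2 gives the model and the tests, Section 3 states the results, and Section 4 discusses their limits. The main proofs are in the appendices.

### 1.1 Notation and preliminaries

For an $m\times m$ matrix $A$, let $|A|_2=\|A\|_F/m$ and $|A|_\infty=\max_{i,j}|A_{ij}|$. Write $\langle A,A'\rangle=\sum A_{ij}A'_{ij}$, and let $J$ be the centering matrix of the appropriate size. A matrix is *additive* if its entries have the form $u_i+v_j$. Let $\|A\|_{\rm fac}$ be the minimum, over factorizations $A=UV^\top$, of the product of the largest row norms of $U$ and $V$. Grothendieck's inequality states that
$$|\langle A,A'\rangle|\le2\|A\|_{\rm fac}\max_{u,v}u^\top A'v,$$
where $u,v$ range over sign vectors. Positive constants $c,C,n_0$ may change from line to line. They depend only on $k_1,k_2$ and on the constants $M,M',\gamma$ of the statement concerned.

## 2 Proposed Method

### 2.1 The model and the hypothesis

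We observe $n\times n$ layers $Y_t=(y_{ijt})$, $t=1,\dots,T$, with independent entries. Either all entries are Bernoulli with log-odds $x_{ijt}$, or all are Poisson with log-mean $x_{ijt}$. Following Liu, Xu and Zhang (2026),
$$x_{ijt}=\theta_i^\top\Lambda_t\phi_j+\beta_{it}+\alpha_{jt},\qquad\theta_i\in\mathbb R^{k_1},\quad\phi_j\in\mathbb R^{k_2}.\tag{1}$$
We impose no factor structure on the degree effects. Let $X_t=(x_{ijt})$, and let $\Theta,\Phi$ have rows $\theta_i^\top,\phi_j^\top$. Put
$$\Omega=\Lambda_1-\Lambda_2,\qquad\Delta=J(X_1-X_2)J,\qquad\delta=|\Delta|_2 .$$
We test $H_0:\Omega=0$. This is contained in the hypothesis $H_0^+:\Delta=0$, which makes sense for arbitrary matrices $X_t$.

### 2.2 Conditioning

Let $S=Y_1+Y_2$ and $\mathcal M=(S,\,Y_1\mathbf 1,\,Y_1^\top\mathbf 1)$. On the set of $y=(y_1,y_2)$ compatible with $\mathcal M$,
$$P(y\mid\mathcal M)\propto h(y)\,e^{\langle\Delta,y_1\rangle},\qquad h(y)=\prod_{i,j}(y_{ij1}!\,y_{ij2}!)^{-1}.\tag{2}$$
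Under $H_0^+$ this law has no unknown parameter. We denote it by $P_0(\cdot\mid\mathcal M)$ and call a draw from it a *resample*.

The *comparison digraph* has $n$ sender vertices and $n$ receiver vertices. Cell $(i,j)$ contributes $y_{ij1}$ red arcs $i\to j$ and $y_{ij2}$ blue arcs $j\to i$. In the Bernoulli case, cells with $S_{ij}=2$ contribute nothing. A resample is a uniformly random recolouring of the labelled edges that preserves all red degrees. Equivalently, it reverses a uniformly random set of arcs that can be partitioned into directed cycles.

A possibly randomized test is *conditional* of level $\alpha_0$ if its null rejection probability given $(\mathcal M,Y_3,\dots,Y_T)$ never exceeds $\alpha_0$.

### 2.3 Testing

The first algorithm produces rough positions. Its convex step follows Cai and Zhou (2013) and Guédon and Vershynin (2016).

**Algorithm 1 (pilot positions).** The inputs are $\eta\in(0,1/2]$ and a radius $r_0$.

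1. Choose independent uniformly random sets $\mathcal U$ of senders and $\mathcal V$ of receivers, each of size $m=n-\lceil\eta n\rceil$. Call $\mathcal U\times\mathcal V$ the *test array*.
2. Let $\hat\rho$ be one plus the total count on $\mathcal U\times\mathcal V^c$ over all layers, divided by the number of these entries. For each $t$, maximize the likelihood of layer $t$ on $\mathcal U\times\mathcal V^c$ over $\|X-(\log\hat\rho)\mathbf 1\mathbf 1^\top\|_{\rm fac}\le r_0$. Call the result $\tilde X_t$.
3. Let $\hat\Theta$ be $\sqrt m$ times the leading $k_1$ left singular vectors of the unfolding $(J\tilde X_1J,\dots,J\tilde X_TJ)$.
4. Obtain $\hat\Phi$ in the same way from $\mathcal U^c\times\mathcal V$, after transposing.

**Algorithm 2 (conditional tests).** The inputs are a square test array, a pilot $(\hat\Theta,\hat\Phi)$ independent of layers 1 and 2 on that array, a finite set $\mathcal G\subset\mathbb R^{k_1\times k_2}$ and an integer $B$.

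1. Restrict both layers to the test array. Let $Y^{(0)}$ be these data, and draw conditionally independent resamples $Y^{(1)},\dots,Y^{(B)}$.
2. Compute $V_b=\hat\Theta^\top Y_1^{(b)}\hat\Phi$. Let $O_b$ be the Mahalanobis distance of $\operatorname{vec}V_b$, using the empirical mean and covariance of all $B+1$ vectors, with a pseudoinverse if necessary.
3. With $b$ ranging over $0,\dots,B$, return
$$p_{\rm dir}=|\mathcal G|\min_{G\in\mathcal G}\frac{\#\{b:\langle G,V_b\rangle\ge\langle G,V_0\rangle\}}{B+1},\qquad p_{\rm Wald}=\frac{\#\{b:O_b\ge O_0\}}{B+1}.$$

**Proposition 1.** *Under $H_0^+$, for all $n,T$ and all parameter values, each of the two $p$-values satisfies $P(p\le\alpha_0)\le\alpha_0$.*

*Proof.* Given the pilot and the conditioning statistic of the test array, $V_0,\dots,V_B$ are exchangeable by (2). So every rank $p$-value is valid. For $p_{\rm dir}$, take a union bound over $\mathcal G$. ∎

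**Remark 1 (computation).** A resample is a uniform orientation with prescribed out-degrees. As in Mihail and Winkler (1996), make as many copies of each vertex as its out-degree, and join each edge to all copies of its endpoints. Every admissible orientation corresponds to the same number of perfect matchings of this bipartite graph. Jerrum et al. (2004) sample such matchings within total variation $\zeta$, in time polynomial in the size of the graph and $\log(1/\zeta)$. Taking $\zeta=2^{-n}/B$ changes the rejection probability of each test by at most $2^{-n}$. The convex programs need only be solved to additive error one. Thus the running time is polynomial in $n$, $T$, $B$ and the number of edges. The theorems are stated for exact resamples.

## 3 Theory

### 3.1 Optimal separation at bounded degree

The following assumptions are needed only for power.

**Assumption 1.** For some $M\ge1$ and $\rho\in(0,1]$, the quantities $\|\theta_i\|$, $\|\phi_j\|$, $\|\Lambda_t\|_F$ and $|\beta_{it}+\alpha_{jt}-\log\rho|$ are all at most $M$. The smallest eigenvalues of $n^{-1}\Theta^\top J\Theta$ and $n^{-1}\Phi^\top J\Phi$ are at least $1/M$.

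**Assumption 2.** The smallest eigenvalues of $T^{-1}\sum_t\Lambda_t\Lambda_t^\top$ and $T^{-1}\sum_t\Lambda_t^\top\Lambda_t$ are at least $1/M$.

We need neither distinct eigenvalues nor orthogonality between positions and degree effects. Write $d=n\rho$ and $N=n^2\rho$. These are the orders of the average degree and of the number of edges in a layer.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. There are $d_0,n_0,r_0,\varepsilon_0>0$, depending only on $M,k_1,k_2$, with the following property. Run Algorithms 1 and 2 with $\eta=1/2$, radius $r_0$, a smallest $\varepsilon_0$-net $\mathcal G$ of the unit Frobenius sphere, and $B\ge2|\mathcal G|/\alpha_0$. If $n\ge n_0$, $d\ge d_0$ and $T\ge2$, then*
$$P(p_{\rm dir}>\alpha_0)\le C\alpha_0^{-1}\exp(-cN\|\Omega\|_F^2)+Ce^{-cn}.$$
*Conversely, every test of level $\alpha_0$ for $H_0$ has power at most $\alpha_0+C\sqrt N\|\Omega\|_F$.*

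**Remark 2.** When $d$ and $T$ are bounded, a positive fraction of the nodes are expected to be isolated in every layer. The positions therefore cannot be estimated consistently. Theorem 1 nevertheless gives the rate that would be optimal if every parameter except $\Lambda_1$ were known.

**Corollary 1.** *Test every pair of layers at level $\alpha_0/T^2$, using one common pilot and $B\ge2T^2|\mathcal G|/\alpha_0$. The probability of any false rejection is always at most $\alpha_0$. Under the conditions of Theorem 1, with probability at least $1-\alpha_0-Ce^{-cn}$, the procedure rejects every pair with*
$$\|\Lambda_t-\Lambda_{t'}\|_F^2\ge C\log(T/\alpha_0)/N .$$

There is no restriction on the growth of $T$.

### 3.2 The percolation threshold

Let $\lambda$ be the spectral radius of $\mathbb EY_1(\mathbb EY_2)^\top$. If the two mean matrices are constant, $\lambda$ is the product of the two average degrees.

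Call a pilot on an $m\times m$ array *$(\varepsilon,M')$-accurate* if its rows have norm at most $M'$ and there are matrices $F_1,F_2$ of norm at most $M'$ with
$$\|\hat\Theta F_1-J\Theta\|_F\le\varepsilon\sqrt m,\qquad\|\hat\Phi F_2-J\Phi\|_F\le\varepsilon\sqrt m .$$
Here $\Theta$ and $\Phi$ are restricted to the array.

**Theorem 2.** *Fix $\gamma\in(0,1)$ and $M'$. In (a) and (b), suppose Assumption 1 holds.*

*(a) There are constants $\varepsilon_0,n_0$ with the following property. Run Algorithm 2 on the full array with an independent $(\varepsilon_0,M')$-accurate pilot, a smallest $\varepsilon_0$-net $\mathcal G$ of the unit sphere, and $B\ge2|\mathcal G|/\alpha_0$. If $\lambda\ge1+\gamma$ and $n\ge n_0$, then*
$$P(p_{\rm dir}>\alpha_0)\le C\alpha_0^{-1}\exp(-cN\|\Omega\|_F^2).$$

*(b) If $\lambda\le1-\gamma$, every conditional test of level $\alpha_0$, even one designed for the true parameter value, has power at most*
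$$1-(1-\alpha_0)\exp(-C\|\Omega\|_F).$$

*(c) For Lebesgue-almost every $(\Theta,\Phi)$, a test is conditional if its rejection probability equals $\alpha_0$ on a nonempty open set of null values of the remaining parameters. In particular, every unbiased test of $H_0$ in model (1) is conditional.*

So the separation needed by conditional tests is of order $n^{-1/2}$ just above $\lambda=1$. Just below it, they are inconsistent even against fixed alternatives. Part (c) shows that the low rank in (1) offers an unbiased test no way around this.

The positive results rest on the next inequality, which does not use low rank.

**Theorem 3.** *Let $X_1,X_2$ be any matrices with $|x_{ijt}-\log\rho|\le M$, $|\Delta|_\infty\le M\delta$ and $\lambda\ge1+\gamma$, where $\rho\le1$. Let $Y'$ be a resample of the data. For $n\ge n_0$,*
$$\mathbb E\exp\{-\tfrac12\langle\Delta,Y_1-Y_1'\rangle\}\le\exp(-cN\delta^2).$$

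**Remark 3.** By (2), the left side equals
$$\mathfrak a=\mathbb E\Big\{\sum_y\sqrt{P(y\mid\mathcal M)\,P_0(y\mid\mathcal M)}\Big\}^2,\tag{3}$$
the mean squared Hellinger affinity of the conditional laws. Without conditioning, the exponent is also of order $N\delta^2$.

### 3.3 Local power when the degree diverges

Let $w_{ij}=\mathbb E\operatorname{Var}(y_{ij1}\mid S_{ij})$ and
$$I_n(G)=\min_{u,v}\sum_{i,j}w_{ij}(\theta_i^\top G\phi_j-u_i-v_j)^2 .$$

**Theorem 4.** *Suppose Assumptions 1 and 2 hold with fixed $M,k_1,k_2$. Let $d\to\infty$ and $\|\Omega\|_F=O(N^{-1/2})$. Run Algorithms 1 and 2 with $r_0$ as in Theorem 1, $\eta\to0$, $\eta d\to\infty$ and $B\to\infty$. For fixed $\alpha_0\in(0,1)$ and any sequence $T\ge2$,*
$$P(p_{\rm Wald}\le\alpha_0)=P\{\chi^2_{k_1k_2}(I_n(\Omega))>q\}+o(1),$$
*where $I_n(\Omega)$ is the noncentrality parameter and $q$ is the $1-\alpha_0$ quantile of the central $\chi^2_{k_1k_2}$ law.*

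**Remark 4.** Suppose the two layers happen to have equal degree effects. Then $w_{ij}=\{\tfrac12+o(1)\}\operatorname{Var}(y_{ij2})$. An oracle who knows $\Theta,\Phi$ and fits the degree effects has efficient Fisher information $\{2+o(1)\}I_n$ for each of $\Lambda_1,\Lambda_2$. Its information for their difference is therefore $\{1+o(1)\}I_n$, which the test attains.

With unequal degree effects the oracle's information can be larger. For Poisson edges with means $\mu_1,\mu_2$, the form $I_n$ is still the efficient information when the shared interaction is unrestricted, because $\min_z\{\mu_1(a+z)^2+\mu_2z^2\}=wa^2$.

## 4 Conclusions

Testing equality of two connection matrices requires neither a bias correction nor consistent estimates of the node parameters. Under Assumptions 1 and 2, the optimal rate holds from dense layers down to a constant degree.

The results have several limits. The power bounds require edge means of a common order, although validity does not. With unknown positions, the constant $d_0$ is not claimed to be sharp. Theorem 2(b) says nothing about tests that are not conditional, such as tests that are only asymptotically valid. We give no confidence sets for an individual $\Lambda_t$. Finally, the sampler in Remark 1 is mainly of theoretical interest, and we report no numerical experiments.

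## Appendix A. Proof of Theorem 3

We may assume $\delta>0$. Put $D=Y_1-Y_1'$ and $A=\langle\Delta,D\rangle$, so that $\mathfrak a=\mathbb Ee^{-A/2}$.

In A.1 and A.2 we also assume $d\le\bar d$, and constants may depend on $\bar d$. Since $\lambda>1$, we then have $\rho\asymp1/n$. The abbreviation w.h.p. means with probability at least $1-e^{-cn}$ for $n\ge n_0$.

### A.1 A resample recolours linearly many edges

The degree of a vertex is its row or column sum in $S$. Call a vertex *heavy* if its degree exceeds $K$, and *light* otherwise. Call a cell *irregular* if it has a heavy endpoint or $S_{ij}\ge2$. For each $\varepsilon>0$ there is $K$ such that w.h.p.
$$\sum_{i,j}S_{ij}\le Cn,\qquad\sum_{(i,j)\ \rm irregular}S_{ij}\le\varepsilon n,\tag{4}$$
where $C$ does not depend on $\varepsilon$. Indeed, the degrees on each side are independent and satisfy $\mathbb Ee^{2\deg}\le C$. Hence $\mathbb E\exp(\deg\cdot1\{\deg>K\})\le1+Ce^{-K}$. Also $\mathbb E\exp(S_{ij}1\{S_{ij}\ge2\})\le1+C\rho^2$. The exponential Markov inequality gives (4).

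**Lemma 1.** *There is $c_1>0$ such that w.h.p. the resample recolours at least $c_1n$ edges.*

*Proof.* Delete each arc of the comparison digraph independently with a small probability $\gamma'$. We first show that the thinned digraph w.h.p. has a directed cycle of linear length.

Let $\Pi(u,v)$ be the probability that it has an arc $u\to v$. These probabilities are of order $1/n$ between opposite sides. The spectral radius of $\Pi$ is $(1-\gamma')\{1+O(\rho)\}\sqrt\lambda$, which is at least $1+c$ for small $\gamma'$. Its right Perron vector $r$ can be scaled to have entries in $[c,1]$.

Explore the digraph with a stack. If the stack is empty, push an undiscovered vertex. Then pop the top vertex $v$, reveal which undiscovered vertices receive an arc from $v$, and push them as its children. Each inspected cell is fresh.

While at most $\varepsilon'n$ vertices are discovered, the total $r$-weight of the stack has conditional drift at least
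$$(\Pi r)(v)-r(v)-C\varepsilon'\ge c,$$
for small $\varepsilon'$. Its increments are at least $-1$, and the number of children has a bounded conditional exponential moment. Run $\lfloor\varepsilon''n\rfloor$ steps, with $\varepsilon''$ much smaller than $\varepsilon'$. By Chernoff bounds, w.h.p. at most $\varepsilon'n$ vertices are discovered and the final stack has at least $c_2n$ vertices.

Every vertex in the stack is a child of a vertex on the tree path that ends at the last popped vertex. By (4) with $\varepsilon=c_2/2$, this path w.h.p. has at least $c_2n/(2K)$ vertices.

Take $u$ in the first third of the path and $v$ in the last third, on opposite sides. The exploration has revealed only one fact about their cell, namely that there is no arc $u\to v$. Opposite arcs are independent for Poisson edges and mutually exclusive for Bernoulli edges. So an arc $v\to u$ has conditional probability at least $c/n$, independently over at least $cn^2$ such cells. Hence w.h.p. there is a directed cycle of length at least $c_3n$.

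By Markov's inequality, w.h.p. the unthinned digraph is such that some cycle of this length survives thinning with probability at least $1/2$. Any particular one survives with probability at most $(1-\gamma')^{c_3n}$. There are therefore at least $\frac12(1-\gamma')^{-c_3n}$ directed cycles, and each gives a different admissible recolouring. By (4), at most $(eC/c_1)^{c_1n}$ recolourings change fewer than $c_1n$ edges. For small $c_1$, they form an exponentially small fraction. ∎

### A.2 Averaging over labels

We use an elementary identity. If a finite group acts on the values of a discrete random variable $W$ with mass function $f$, then conditioning on the orbit gives
$$\mathbb EF(W)=\mathbb E\,\frac{\sum_sf(sW)F(sW)}{\sum_sf(sW)}.\tag{5}$$

Take $W=(Y,Y')$. Let $H(\mathcal M)$ be the sum of $h$ over the arrays compatible with $\mathcal M$, and write $\langle X,y\rangle=\langle X_1,y_1\rangle+\langle X_2,y_2\rangle$. If $y,y'$ have the same value of $\mathcal M$, then $\langle X,y-y'\rangle=A$. Thus
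$$f(y,y')=g(y,y')\,e^{A/2},\qquad g(y,y')\propto\frac{h(y)h(y')}{H(\mathcal M)}\,e^{\langle X,y+y'\rangle/2}.\tag{6}$$
The function $g$ is symmetric in $y,y'$, and $A$ is antisymmetric. The fraction in (6) is unchanged when the same permutation of senders, or of receivers, is applied to $y$ and $y'$.

Fix a pairing of the senders and a pairing of the receivers. If $n$ is odd, leave one vertex on each side unpaired. A pair is light if both members are light.

*Step 1: senders.* Apply (5) to the group generated by the exchange $Y\leftrightarrow Y'$ and the swaps within sender pairs. This gives
$$\mathfrak a=\mathbb E\big[\{\mathbb E_\nu\cosh(A(sW)/2)\}^{-1}\big],$$
where $s$ is the vector of swap indicators and $\nu(s)\propto g(sW)$. By (6), $\nu$ is a product of Bernoulli laws. The parameter $\nu_p$ of a light pair $p$ has log-odds bounded by $4MK$.

The function $A(sW)$ is a sum of terms that each depend on at most one indicator. Swapping $p=\{i,i'\}$ changes it by $-\Gamma_p$, where
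$$\Gamma_p=\sum_j(\Delta_{ij}-\Delta_{i'j})(D_{ij}-D_{i'j}).$$
By the inequality of arithmetic and geometric means,
$$\mathbb E_\nu\cosh(A/2)\ge\big(\mathbb E_\nu e^{A/2}\,\mathbb E_\nu e^{-A/2}\big)^{1/2}=\prod_p\big[1+2\nu_p(1-\nu_p)\{\cosh(\Gamma_p/2)-1\}\big]^{1/2}.$$
Every factor is at least one, and $|\Gamma_p|\le C$ for light pairs. Therefore
$$\mathfrak a\le\mathbb E\exp\Big(-c\sum_{p\ \rm light}\Gamma_p^2\Big).\tag{7}$$

*Step 2: receivers.* For $p=\{i,i'\}$, $q=\{j,j'\}$ and a matrix $R$, put
$$R[p,q]=R_{ij}-R_{i'j}-R_{ij'}+R_{i'j'}.$$
Call $(p,q)$ *useful* if both pairs are light, $|\Delta[p,q]|\ge\delta/2$ and $D[p,q]\ne0$. Let $Q$ be the number of useful $(p,q)$.

Condition on the orbit of $W$ under swaps within receiver pairs. Lightness of pairs and usefulness are constant on this orbit. By (6), the swap indicators are independent, and their log-odds are bounded for light pairs.

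Join light pairs $p$ and $q$ when $S$ is nonzero somewhere on $p\times q$. This graph has degrees at most $2K$, and every useful $(p,q)$ is one of its edges. Greedy selection gives an induced matching of at least $Q/(8K^2)$ useful edges. Condition further on the indicators of all receiver pairs outside this matching.

For each matched $(p,q)$, the quantity $\Gamma_p$ now depends only on the indicator of $q$. Its two possible values differ by $|\Delta[p,q]\,D[p,q]|\ge\delta/2$. So $|\Gamma_p|\ge\delta/4$ with probability at least $c$, independently along the matching. Since $\delta\le C$, (7) gives
$$\mathfrak a\le\mathbb Ee^{-c\delta^2Q}.\tag{8}$$

*Step 3: random pairings.* Inequality (8) holds for all pairings. We average it over uniformly random pairings, independent of each other and of $W$.

Fix a cell $(i,j)$. As a function of $(i',j')$, the contrast $\Delta_{ij}-\Delta_{i'j}-\Delta_{ij'}+\Delta_{i'j'}$ is $\Delta$ plus an additive matrix. Its mean square is therefore at least $\delta^2$, and it is bounded by $4M\delta$. Its absolute value is thus at least $\delta/2$ for a fraction at least $c_4=3/(64M^2)$ of all $(i',j')$.

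Choose $K$ so that (4) holds with $\varepsilon=\min(c_1/2,c_4/8)$, and work on the events of (4) and Lemma 1. Then at least $c_1n/2$ cells have light endpoints and $|D_{ij}|=1$. Each side has at most $\varepsilon n$ heavy vertices. For each such cell, only $O(n)$ choices of $(i',j')$ put another nonzero entry of $S$ in the rectangle $\{i,i'\}\times\{j,j'\}$. So with probability at least $c_4/2$, the cell is the only occupied cell of a useful $(p,q)$. It follows that $\mathbb E(Q\mid W)\ge cn$.

Exchanging two vertices in a pairing changes $Q$ by at most $4K$. Azuma's inequality for random permutations then gives $Q\ge cn$ w.h.p. By (8),
$$\mathfrak a\le\pi_0+(1-\pi_0)e^{-z},\qquad\pi_0\le e^{-cn},\qquad z=c'n\delta^2 .$$
Since $\delta\le C$, we may decrease $c'$ so that $\pi_0\le\min(1/2,e^{-z})$. The bound is then at most $1-z/4$ if $z\le1$, and at most $2e^{-z}$ if $z\ge1$. In both cases it is at most $e^{-z/4}$. This proves the theorem for $d\le\bar d$.

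### A.3 Larger degrees

Replacing $\mathcal M$ by a finer statistic can only increase (3). To see this, let $a(\mathsf m)$ be the affinity given $\mathcal M=\mathsf m$, and let $\mathsf m'$ range over the values of the finer statistic. By the Cauchy–Schwarz inequality,
$$a(\mathsf m)^2=\Big\{\sum_{\mathsf m'}\sqrt{P(\mathsf m'\mid\mathsf m)P_0(\mathsf m'\mid\mathsf m)}\;a(\mathsf m')\Big\}^2\le\sum_{\mathsf m'}P(\mathsf m'\mid\mathsf m)\,a(\mathsf m')^2 .$$

For $2\le b\le n$, form $\lfloor n/b\rfloor$ disjoint groups of size $b$ on each side. Condition on the statistic $\mathcal M$ of each resulting $b\times b$ block, and on all remaining cells. By independence, $\mathfrak a$ is at most the product of its blockwise values, and each of these is at most one.

Let $\delta_{\mathcal B}$ be the value of $\delta$ for a block $\mathcal B$. Then $4\delta_{\mathcal B}^2$ is the mean square of the four-cell contrasts in the block, with repeated indices allowed. For uniformly random groups, this gives $\mathbb E\delta_{\mathcal B}^2\ge(1-1/b)^2\delta^2\ge\delta^2/4$. Also $\delta_{\mathcal B}\le M\delta$. So for some grouping, a fraction at least $1/(8M^2)$ of the blocks have $\delta_{\mathcal B}^2\ge\delta^2/8$. Call these blocks good. On a good block, the recentered difference is bounded by $12M\delta_{\mathcal B}$.

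Choose a constant $d_1\ge2$ so that every block with $b\rho\ge d_1$ has $\lambda\ge2$, and put $b=\lceil d_1/\rho\rceil$. There are three cases.

- If $n\le b$, then A.2 applies directly with $\bar d=d_1+1$.
- If $n>b$ and $b$ is large enough for A.2 to apply to the blocks, each good block contributes at most $e^{-cb\delta^2}$. The product is at most $e^{-cn^2\delta^2/b}\le e^{-c'N\delta^2}$.
- Otherwise $\rho\ge c$, and we use $2\times2$ blocks instead. With probability at least $c$, such a block consists of a single directed four-cycle. It then has two admissible colourings, with squared affinity $\frac12+\{2\cosh(2\delta_{\mathcal B})\}^{-1}$. Each good block contributes at most $e^{-c\delta^2}$, so the product is again at most $e^{-cN\delta^2}$. ∎

## Appendix B. Proof of Theorem 2

Under Assumption 1, $\Delta=J\Theta\Omega\Phi^\top J$. Hence $\delta\asymp\|\Omega\|_F$ and $|\Delta|_\infty\le C\delta$.

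**(a)** Assume $\Omega\ne0$ and condition on the pilot. For small $\varepsilon_0$, accuracy implies that $\tau=\|F_1\Omega F_2^\top\|_F$ is positive. Choose $G\in\mathcal G$ within $\varepsilon_0$ of $F_1\Omega F_2^\top/\tau$, and put $R=\tau\hat\Theta G\hat\Phi^\top-\Delta$. Then $|R|_2\le C\varepsilon_0\delta$ and $|R|_\infty\le C\delta$. With $Y'=Y^{(1)}$,
$$\tau\langle G,V_0-V_1\rangle=A+\langle R,Y_1-Y_1'\rangle.\tag{9}$$
Put $z=N\delta^2$, and let $c_5$ be the constant in Theorem 3. Markov's inequality gives $P(A\le c_5z)\le e^{-c_5z/2}$.

Let $P_0$ be the null law obtained by replacing $X_1$ with $X_1-\Delta$. The log-partition function has second derivative at most $C\rho$ on the relevant range, so
$$\mathbb E_0(dP/dP_0)^2\le e^{2C_1z}.\tag{10}$$
The law of $Y'$ has density $\mathbb E_0(dP/dP_0\mid\mathcal M)$ with respect to $P_0$, and this density satisfies the same bound. Hence, for any set $\mathcal E$, both $P(Y\in\mathcal E)$ and $P(Y'\in\mathcal E)$ are at most $e^{C_1z}P_0(\mathcal E)^{1/2}$.

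Take $\mathcal E=\{y:|\langle R,y_1-\mathbb E_0Y_1\rangle|\ge c_5z/2\}$. Since $|R|_\infty\le C$, a Chernoff bound gives, for each fixed $s>0$,
$$P_0(\mathcal E)\le2\exp(-sc_5z/2+C_s\varepsilon_0^2z).$$
Choose $s$ large and then $\varepsilon_0$ small, so that this is at most $2e^{-2(C_1+1)z}$. By (9),
$$P(\langle G,V_1\rangle\ge\langle G,V_0\rangle)\le Ce^{-cz}.$$
If $p_{\rm dir}>\alpha_0$, at least a fraction $\alpha_0/(2|\mathcal G|)$ of the resamples satisfy $\langle G,V_b\rangle\ge\langle G,V_0\rangle$. Markov's inequality completes the proof.

**(b)** Put $E=\mathbb EY_1(\mathbb EY_2)^\top$. Its entries are within constant factors of each other, so they are at most $C\lambda/n$ and its Perron vector has comparable entries. It follows that the row sums of $E^{\ell-1}$ are at most $C\lambda^{\ell-1}$, and hence $\operatorname{tr}E^\ell\le C\lambda^\ell$.

Let $Z$ be the number of arcs that lie on directed cycles. The expected number of cycles of length $2\ell$ is at most $\operatorname{tr}(E^\ell)/\ell$. Therefore
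$$\mathbb EZ\le2\sum_{\ell\ge1}\operatorname{tr}E^\ell\le C/\gamma .$$
An admissible recolouring changes only these arcs. So the oscillation $\omega(\mathcal M)$ of $\langle\Delta,y_1\rangle$ over compatible arrays is at most $2Z|\Delta|_\infty$. By (2), $P(y\mid\mathcal M)\ge e^{-\omega}P_0(y\mid\mathcal M)$. The other layers are independent of the first two. A conditional test therefore accepts with probability at least
$$(1-\alpha_0)\,\mathbb Ee^{-\omega}\ge(1-\alpha_0)\exp(-2|\Delta|_\infty\mathbb EZ).$$

**(c)** For almost every $(\Theta,\Phi)$, the map $R\mapsto\Theta^\top R\Phi$ is injective on integer matrices, since each nonzero integer $R$ excludes only a null set. Fix such positions. The null model is then an exponential family in the remaining parameters. Its natural statistic consists of $\Theta^\top S\Phi$, the matrices $\Theta^\top Y_t\Phi$ for $t\ge3$, and the row and column sums of all layers. This statistic is a one-to-one function of $(\mathcal M,Y_3,\dots,Y_T)$.

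The natural statistic of an exponential family is complete over any nonempty open set of natural parameters (Lehmann and Romano, 2005, Theorem 4.3.1). So a constant rejection probability $\alpha_0$ forces a conditional rejection probability $\alpha_0$. An unbiased test has rejection probability $\alpha_0$ throughout the null, by continuity of its power function. ∎

## Appendix C. Proofs of Theorem 1 and Corollary 1

**Lemma 2.** *Under Assumptions 1 and 2, there are constants $r_0,M'$ such that, if $\eta d\ge C$, the following holds with probability at least $1-Ce^{-c\eta n}$. The test array satisfies Assumption 1 with $2M$ in place of $M$, and the pilot is $(C(\eta d)^{-1/4},M')$-accurate.*

*Proof.* By Hoeffding's inequality for sampling without replacement, the position covariances on $\mathcal U,\mathcal U^c,\mathcal V,\mathcal V^c$ have eigenvalues at least $1/(2M)$ with the stated probability. A Chernoff bound gives $|\log(\hat\rho/\rho)|\le C$. For a suitable $r_0$, the true $X_t$ on $\mathcal U\times\mathcal V^c$ is then feasible, and $\|\tilde X_t-X_t\|_{\rm fac}\le2r_0$.

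The negative log-likelihood has curvature at least $c\rho$ on the feasible set. Comparing its values at $\tilde X_t$ and $X_t$, and using Grothendieck's inequality,
$$c\rho\|\tilde X_t-X_t\|_F^2\le1+C\max_{u,v}u^\top(Y_t-\mathbb EY_t)v .$$
By Bernstein's inequality and a union bound over at most $4^n$ sign patterns, the maximum is at most $Cn\sqrt{\eta d}$ with probability at least $1-e^{-n}$. The mean squared entrywise error is then at most $C(\eta d)^{-1/2}$. On the layers where this fails, the error is still bounded. By Markov's inequality, those layers form a fraction at most $e^{-n/2}$ with probability at least $1-e^{-n/2}$. So the error bound holds on average over $t$.

Divide the Gram matrix of the unfolding by $Tm|\mathcal V^c|$. The result has entries at most $C/m$ in absolute value. It is within $C(\eta d)^{-1/4}$, in operator norm, of
$$m^{-1}J\Theta\Big\{T^{-1}\sum_t\Lambda_t\operatorname{Cov}_{\mathcal V^c}(\phi)\Lambda_t^\top\Big\}\Theta^\top J .$$
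This matrix has rank $k_1$, and its nonzero eigenvalues are at least $c$. The Davis–Kahan theorem gives the required approximation with $F_1=m^{-1}\hat\Theta^\top J\Theta$. The eigenvector equation and the entrywise bound show that the rows of $\hat\Theta$ are bounded. The argument for $\hat\Phi$ is the same. ∎

For Theorem 1, take $\varepsilon_0$ from Theorem 2(a) with constants $2M$, $M'$ and $\gamma=1/2$. Choose $d_0$ so large that the accuracy in Lemma 2 is at most $\varepsilon_0$ and the test array has $\lambda\ge2$. Given the split, the pilot is independent of the test array. Theorem 2(a) now gives the upper bound.

For the converse, replace $\Lambda_1$ by $\Lambda_2$. The resulting null law is within Kullback–Leibler divergence $CN\|\Omega\|_F^2$ of the true law. Pinsker's inequality gives the claim.

The error control in Corollary 1 follows from Proposition 1 and a union bound. For its power statement, apply Theorem 2(a) to each pair on the single event of Lemma 2, and take another union bound. ∎

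## Appendix D. Proof of Theorem 4

### D.1 A conditionally centered approximation

**Lemma 3.** *Let $S$ have its law under natural parameters within $C$ of $\log\rho$. Given $S$, colour the edges of the comparison graph independently, with red probabilities in $[c,1-c]$ that depend only on the cell. Let $w_{ij}=\mathbb E\operatorname{Var}(y_{ij1}\mid S_{ij})$. Suppose $|\psi|_\infty\le1$ and all row and column sums of $(w_{ij}\psi_{ij})$ vanish. Put $L=\langle\psi,Y_1-\mathbb E(Y_1\mid S)\rangle$. For large enough $d$,*
$$\mathbb E\{\mathbb E(L\mid\mathcal M)\}^2\le CN\{d^{-1}+n^{-1}(\log n)^{12}\}.$$

*Proof.* For a possible arc $a$, let $\mu_a\asymp\rho$ be its mean count, and let $Z_a$ be its count divided by $\mu_a$. Extend $w$ to arcs symmetrically and $\psi$ antisymmetrically. If a cell has arc means $\mu_+,\mu_-$, then $w=\mu_+\mu_-/(\mu_++\mu_-)$. It follows that
$$L=\sum_a\psi(a)w(a)(Z_a-1).$$

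Put $w(u)=\sum_vw(u,v)$ and $\bar w=\sum_{i,j}w_{ij}\asymp N$. Define $\kappa(u,v)=w(u,v)/w(u)$ and $\pi(u)=w(u)/\bar w$. The Markov kernel $\kappa$ has entries of order $1/n$ between opposite sides. Doeblin's argument gives, for $g\ge1$ of the appropriate parity,
$$|\kappa^g(u,v)-\pi(v)|\le Ce^{-cg}/n.\tag{11}$$
The assumption on $\psi$ becomes
$$\sum_v\kappa(u,v)\psi(u,v)=0,\qquad\sum_u\pi(u)\kappa(u,v)\psi(u,v)=0.\tag{12}$$

For a set $F$ of arcs, let $\kappa(F)$ and $\mu(F)$ denote products over $F$, and let $\psi(F)$ denote the sum. With $\ell=2\lceil\log^2n\rceil$, define
$$U=\bar w\sum_{\mathcal C}\psi(\mathcal C)\,\kappa(\mathcal C)\prod_{a\in\mathcal C}Z_a,$$
where $\mathcal C$ ranges over the simple directed cycles of length $\ell$ in the complete bipartite digraph.

Reweighting the law by $\prod_{a\in\mathcal C}Z_a$ adds the arcs of $\mathcal C$ in the Poisson case, and forces their presence in the Bernoulli case. A cycle and its reverse therefore produce the same law of $\mathcal M$. They have equal values of $\kappa(\mathcal C)$ and opposite values of $\psi(\mathcal C)$. Hence $\mathbb E(U\mid\mathcal M)=0$, and it suffices to bound $\mathbb E(U-L)^2$.

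Expand $U=\sum_FU_F\prod_{a\in F}(Z_a-1)$, where
$$U_F=\bar w\sum_{\mathcal C\supseteq F}\psi(\mathcal C)\kappa(\mathcal C),\qquad U_\emptyset=0 .$$
Let $L_F$ be the corresponding coefficients of $L$. Each $F$ uses a cell at most once, and terms on different sets of cells are orthogonal. Within a cell, the covariance matrix of the two variables $Z_a$ is at most $\operatorname{diag}(1/\mu_+,1/\mu_-)$. Taking tensor products,
$$\mathbb E(U-L)^2\le\sum_F(U_F-L_F)^2/\mu(F).\tag{13}$$
Also $\sum_v\kappa(u,v)^2/\mu_{(u,v)}\le C/d$. So the sum of $\kappa(F)^2/\mu(F)$ over paths or cycles with $f$ arcs is at most $2n(C/d)^f$. There are three kinds of $F$.

*One path.* Let $F$ run from $u$ to $v$ with $f<\ell$ arcs, and put $g=\ell-f$. We complete $F$ by a walk of length $g$ from $v$ to $u$. By (11), the walks that fail to give a simple cycle have total $\kappa$-weight at most $C\ell^2/n^2$.

Sum instead over all walks, and consider the contribution of $\psi$ at one step. One of the two segments beside that step has length at least $(g-1)/2$. Apply (11) to that segment. The stationary part vanishes by (12), so the contribution is at most $Ce^{-cg}/n$. For $g=1$ this bound is immediate. Summing over the steps,
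$$U_F=\bar w\,\kappa(F)\big\{\psi(F)\kappa^g(v,u)+O(e^{-cg}/n+\ell^3/n^2)\big\}.$$
For $f=1$, the identity $\bar w\kappa(u,v)\pi(u)=w(u,v)$ gives $|U_F-L_F|\le C\bar w\kappa(F)\ell^3/n^2$. These terms contribute at most $CN\ell^6/n^2$ to (13). For $f\ge2$, we have $|U_F|\le C\bar w\kappa(F)f/n$. These terms contribute at most
$$\frac{C\bar w^2}{n}\sum_{f\ge2}f^2(C/d)^f\le CN/d .$$

*Several paths.* Let $F$ consist of $s\ge2$ vertex-disjoint paths. Their relative positions on the cycle can be chosen in at most $\ell^{s-1}$ ways, and each gap has weight at most $C/n$. Thus $|U_F|\le\bar w\kappa(F)(C\ell/n)^s$. These terms contribute at most
$$\bar w^2\sum_{s\ge2}(C\ell/n)^{2s}(Cn/d)^s\le C\ell^4 .$$

*A whole cycle.* These terms contribute at most $2n\bar w^2\ell^2(C/d)^\ell\le1$ for large $d$.

Adding the three contributions proves the lemma. ∎

### D.2 The conditional limit

Condition on the split and the pilot, on the event of Lemma 2, and work on the test array. Define $P_0$ as in Appendix B. By (10), $P$ is contiguous to $P_0$. The weights $w$ under the two laws differ by factors $1+o(1)$, and we use those of $P_0$.

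Let $\psi_G$ be the residual of $\Theta G\Phi^\top$ after $w$-weighted projection onto additive matrices. This projection is bounded in $|\cdot|_\infty$. Indeed, the weights are comparable, so the fitted row and column effects are bounded in mean square once one of them is centered. The normal equations then bound each effect. Thus $|\psi_G|_\infty\le C\|G\|_F$ and $I_n(G)\asymp N\|G\|_F^2$. Extending the fitted effects by zero shows that passing from the test array to the full array changes $I_n(G)$ by $O(\eta N\|G\|_F^2)$, which is negligible.

Put $k=k_1k_2$, and choose a basis $G_1,\dots,G_k$ that is orthonormal for $I_n$. Define
$$\xi_l=\langle\psi_{G_l},Y_1-\mathbb E_0(Y_1\mid S)\rangle,\qquad l=1,\dots,k.$$

Fix $z\in\mathbb R^k$ and put $\psi=\sum_lz_l\psi_{G_l}$, so that $|\psi|_\infty=O(N^{-1/2})$. For $s\in[0,1]$, let $P^s$ keep the $P_0$-law of $S$ and add $s\psi_{ij}$ to the log-odds of red. Its score in $s$ is $\langle\psi,Y_1-\mathbb E^s(Y_1\mid S)\rangle$.

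The weights under $P^s$ are $w\{1+O(N^{-1/2})\}$. So the projection of $\psi$ onto additive matrices, for these weights, has squared weighted norm $O(1/N)$. Apply Lemma 3 to the rescaled residual. It shows that the conditional mean of the score given $\mathcal M$ tends to zero in $L^2(P^s)$, uniformly in $s$. Integrating over $s$, the laws of $\mathcal M$ under $P^1$ and $P_0$ are at total variation distance $o(1)$.

Now $dP^1/dP_0=\exp\{z^\top\xi-b_z(S)\}$, where
$$b_z(S)=\log\mathbb E_0(e^{z^\top\xi}\mid S)=\{\tfrac12+o(1)\}\sum_{i,j}\psi_{ij}^2\operatorname{Var}_0(y_{ij1}\mid S_{ij})=\tfrac12\|z\|^2+o_{P_0}(1).$$
Therefore $\mathbb E_0(e^{z^\top\xi}\mid\mathcal M)\to e^{\|z\|^2/2}$ in probability for every $z$. Pass to subsequences along which this holds almost surely for all rational $z$. We conclude that the conditional law of $\xi$ given $\mathcal M$ converges in probability to $N(0,I_k)$, together with all its moments.

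By Lemma 2,
$$\hat\Theta F_1G_lF_2^\top\hat\Phi^\top=\psi_{G_l}+(\text{an additive matrix})+R_l,\qquad|R_l|_2=o(N^{-1/2}),$$
and $F_1,F_2$ are invertible for large $n$. Inner products of $Y_1^{(b)}$ with additive matrices do not depend on $b$. So one invertible affine map, common to all $b$, sends $\operatorname{vec}V_b$ to $\xi(Y^{(b)})+e_b$, where $e_{b,l}=\langle R_l,Y_1^{(b)}-\mathbb E_0Y_1\rangle$. Under $P_0$ every resample has law $P_0$, so $\mathbb E_0\|e_b\|^2=o(1)$.

Mahalanobis distances are affine invariant. Since $B\to\infty$, the empirical mean, covariance and distribution of the transformed vectors converge in probability to those of $N(0,I_k)$. Hence
$$p_{\rm Wald}=1-F_{\chi^2_k}(\|\xi\|^2)+o_{P_0}(1),$$
where $F_{\chi^2_k}$ is the central distribution function. By contiguity, the same expansion holds under $P$.

Under $P$, the vector $\xi$ is a sum of independent terms with covariance $I_k+o(1)$, and it satisfies Lyapunov's condition. Expanding in $\Delta$ gives
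$$\mathbb E\xi_l=\sum_{i,j}w_{ij}(\psi_{G_l})_{ij}\Delta_{ij}+O(N^{1/2}\delta^2).$$
Since $\Delta-\psi_\Omega$ is additive, $\|\mathbb E\xi\|^2=I_n(\Omega)+o(1)$. The central limit theorem completes the proof. ∎
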